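# A reflection argument for the probabilistic comparison of split and type 1 triangle cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a two-row mixed-integer program whose fractional point is uniform in the unit square and whose rays are independent of it and of each other, with uniform directions. Fix a split and a type 1 triangle that contain the square. He, Ahmed and Nemhauser showed that the split cut is more likely to dominate the triangle cut than to be dominated by it. We give a short proof based on two set relations and one reflection. For every number of rays, the same proof shows that the split cut is more likely to cut off more volume than to cut off less.

## 1 Introduction

We study cuts for the two-row mixed-integer program

$$x=f+\sum_{j=1}^k r^jy_j,\qquad x\in\mathbb Z^2,\quad y\ge 0, \tag{1}$$

where $f\notin\mathbb Z^2$ and the rays $r^j$ are nonzero. Let $L\subset\mathbb R^2$ be a closed convex set whose interior contains $f$ and no integer point. Its intersection cut (Balas [2]) is

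$$C_L:\quad \sum_{j=1}^k\psi_L(f,r^j)\,y_j\ge 1, \tag{2}$$

where

$$\psi_L(f,r)=\frac1{\lambda_L},\qquad \lambda_L=\sup\{\lambda\ge0: f+\lambda r\in L\}, \tag{3}$$

and $1/\infty=0$. Thus a coefficient is small when its ray travels far inside $L$. For rational data, splits, triangles and quadrilaterals yield all nontrivial facets of the convex hull of (1) (Andersen et al. [1]). A triangle is of type 1 if its vertices are integral and each edge has a single integer point in its relative interior.

These cuts have been compared in several ways. Basu et al. [3] proved that the split closure can be an arbitrarily poor approximation of the integer hull, whereas the triangle and quadrilateral closures cannot. Basu, Cornuéjols and Molinaro [4] compared the split and triangle closures on random instances. Del Pia et al. [6] estimated the gain from adding one cut to the split closure when $f$ is random. He, Ahmed and Nemhauser [7] compared one Gomory cut with one type 1 triangle cut, by dominance and by volume cut off. Their Theorem 5 states that, in the model of Section 2, dominance favors the Gomory cut for every $k$. Its proof divides the directions at $f$ into sectors, expresses conditional probabilities through the angles of the sectors, integrates their $k$-th powers over $f$, and applies a symmetry of the square. For volume, they prove a limit theorem at fixed $f$ and estimate the total probability by simulation. (Our references to [7] are to the June 2010 preprint, the version we consulted.)

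We prove both comparisons, for every $k$, from one deterministic fact: whenever the triangle beats the split, the mirror image of the split beats the mirror image of the triangle. The proof consists of Section 3 and Theorem 1. It has no angle formulas or integrals, and ties between coefficients need no separate treatment. Two of its ingredients are borrowed. The use of a symmetry of the square comes from [7], and covering a triangle by two splits is familiar from the study of cross cuts (Dash, Dey and Günlük [5]). The step we add is to pair the triangle with its mirror image, which gives the product inequality of Lemma 1.

## 2 Setup

This section recalls the model and the two metrics of [7].

**The input model:** The point $f$ is uniform on $U=(0,1)^2$, and $r^j=(\cos\theta_j,\sin\theta_j)$ with $\theta_j$ uniform on $[0,2\pi)$. The variables $f,\theta_1,\dots,\theta_k$ are independent.

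The bodies to be compared are

$$S=\{x:0\le x_1\le1\},\qquad T=\{x: x_1\ge0,\ x_2\ge0,\ x_1+x_2\le2\}.$$

The model of [7] allows either of the two splits and any of the four type 1 triangles that contain $U$. The symmetries of the square preserve the model and act transitively on the four triangles, and exchanging $x_1$ and $x_2$ fixes $T$ and swaps the splits. So the pair $(S,T)$ represents all eight pairs.

Let $C_1:\sum_j a_jy_j\ge1$ and $C_2:\sum_j b_jy_j\ge1$ be cuts with nonnegative coefficients.

**Definition 1.** *We write $C_1\succ_D C_2$, and say that $C_1$ **dominates** $C_2$, if $a_j\le b_j$ for all $j$ and $a_j<b_j$ for some $j$.*

**Definition 2.** *We write $C_1\succ_V C_2$ if $C_1$ **cuts off more volume** than $C_2$ from the linear relaxation of (1). Volume is $k$-dimensional and may be infinite.*

The part cut off by $C_1$ is the image of $\{y\ge0:\sum_j a_jy_j\le1\}$ under the injective affine map $y\mapsto(f+\sum_j r^jy_j,\,y)$. This set has volume $1/(k!\prod_j a_j)$, which is infinite if some $a_j=0$. The map scales volume by a positive factor that does not depend on the cut. Hence, as observed in [7],

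$$C_1\succ_V C_2\iff \prod_{j=1}^k a_j<\prod_{j=1}^k b_j. \tag{4}$$

## 3 Comparisons for a Fixed Instance

In this section $f\in U$ and the rays are arbitrary. Let $\sigma(x_1,x_2)=(1-x_2,\,1-x_1)$ be the reflection in the line $x_1+x_2=1$. It maps $U$ to itself, and it maps $S$ and $T$ to

$$S'=\{x:0\le x_2\le1\},\qquad T'=\{x:x_1\le1,\ x_2\le1,\ x_1+x_2\ge0\}.$$

We abbreviate $\psi_L(f,r)$ to $\psi_L$. Since the triangles are bounded, $\psi_T>0$ and $\psi_{T'}>0$.

**Lemma 1.** *For every $f\in U$ and $r\neq0$,*

$$\psi_S\,\psi_{S'}\le\psi_T\,\psi_{T'}.$$

*Proof.* We have

$$S\cap S'=[0,1]^2=T\cap T',\qquad S\cup S'\supseteq T\cup T'.$$

The equalities are immediate from the definitions. The inclusion holds because every point of $T$ has a coordinate in $[0,1]$, and, by reflection, so does every point of $T'$.

The ray from $f$ in direction $r$ meets each of the four bodies in an initial segment. Restricting the two relations to this ray and using (3), we get

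$$\max(\psi_S,\psi_{S'})=\max(\psi_T,\psi_{T'}),\qquad \min(\psi_S,\psi_{S'})\le\min(\psi_T,\psi_{T'}).$$

Multiplying them proves the lemma. □

### 3.1 Cut coefficient comparison

**Corollary 1.** *If $C_T\succ_D C_S$, then $C_{S'}\succ_D C_{T'}$.*

*Proof.* For each ray $r^j$ we have $0<\psi_T\le\psi_S$, so Lemma 1 gives

$$\frac{\psi_{S'}}{\psi_{T'}}\le\frac{\psi_T}{\psi_S}\le1.$$

The last inequality is strict for some $j$. □

### 3.2 Volume comparison

**Corollary 2.** *If $C_T\succ_V C_S$, then $C_{S'}\succ_V C_{T'}$.*

*Proof.* By (4), $0<\prod_j\psi_T(f,r^j)<\prod_j\psi_S(f,r^j)$. Multiplying the inequalities of Lemma 1 over the rays gives

$$\prod_j\frac{\psi_{S'}(f,r^j)}{\psi_{T'}(f,r^j)}\le\prod_j\frac{\psi_T(f,r^j)}{\psi_S(f,r^j)}<1,$$

and (4) applies again. □

## 4 Total Probabilities

We now let the instance be random. The first inequality below is Theorem 5 of [7].

**Theorem 1.** *Under the input model, for every $k\ge1$,*

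$$\Pr[C_S\succ_D C_T]>\Pr[C_T\succ_D C_S]\qquad\text{and}\qquad \Pr[C_S\succ_V C_T]>\Pr[C_T\succ_V C_S].$$

*Proof.* Let $\succ$ be either relation, and consider the events

$$A=\{C_T\succ C_S\},\qquad B=\{C_{S'}\succ C_{T'}\}.$$

By Corollaries 1 and 2, $A\subseteq B$. Reflecting the point $f$ and all rays by $\sigma$ preserves the input model, and it turns the coefficients for $S$ and $T$ into those for $S'$ and $T'$. Therefore $\Pr[B]=\Pr[C_S\succ C_T]$, and it only remains to show that $\Pr[B\setminus A]>0$.

Let $E$ be the event that all $k$ rays from $f$ meet the open segment joining $(0,0)$ and $(-1,1)$. This segment subtends a positive angle at every $f\in U$, so $\Pr[E]>0$. A ray that meets it crosses the left side of the square, where it leaves $S$ and $T$ together, so $\psi_S=\psi_T$. The segment itself lies on the boundary of $T'$ and in the interior of $S'$, so $\psi_{S'}<\psi_{T'}$. Hence $E\subseteq B\setminus A$. □

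The proof applies to any distribution of $(f,r^1,\dots,r^k)$, with $f\in U$, that is invariant under the reflection and gives $E$ positive probability. In particular, the rays need not be independent.

The main result is now proved. For completeness, the next two subsections recover the results of [7] for $k=1$ and for $k\to\infty$.

### 4.1 Cut coefficient comparison

The preprint [7] computes the total probability of dominance as the probability that all $k$ coefficients are strictly smaller. For $k\ge2$ these probabilities differ, because ties have positive probability, although the argument can be repaired with Theorem 1 of [7]. Our proof covers both readings: Corollary 1 preserves strictness ray by ray, and on $E$ all $k$ inequalities $\psi_{S'}<\psi_{T'}$ are strict.

For $k=1$ the relations $\succ_D$ and $\succ_V$ coincide. The following is Theorem 4 of [7], with a closed form in place of its numerical integration.

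**Theorem 2.** *Under the input model with $k=1$,*

$$\Pr[C_T\succ_D C_S]=\frac14,\qquad \Pr[C_S\succ_D C_T]=\frac14+\frac{2\arctan\frac12+2\ln2-\frac34\ln5}{2\pi}\approx0.426.$$

*Proof.* The triangle cut wins exactly when the ray meets $\operatorname{boundary}(S)\cap\operatorname{int}(T)$, which is the open right side of the square. The split cut wins exactly when the ray meets $\operatorname{boundary}(T)\cap\operatorname{int}(S)$. This set consists of the open bottom side of the square and the open segment $J$ from $(1,1)$ to $(0,2)$, and no ray from $f$ meets both. The model is invariant under quarter turns of the square, so each side is met with probability $1/4$. The result follows from Lemma 2. □

**Lemma 2.** *Under the input model, the ray from $f$ in direction $r^1$ meets $J$ with probability $\left(2\arctan\frac12+2\ln2-\frac34\ln5\right)/(2\pi)$.*

*Proof.* See Appendix A. □

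### 4.2 Volume comparison

Theorem 3 of [7] describes the limit $k\to\infty$ for fixed $f\in U$. We recall its argument, with a shorter check of the moments. Put $Z_j=\ln\bigl(\psi_S(f,r^j)/\psi_T(f,r^j)\bigr)$. The numerator equals $|\cos\theta_j|/f_1$ or $|\cos\theta_j|/(1-f_1)$, and the denominator lies between two positive constants that depend only on $f$. So $Z_j$ differs from $\ln|\cos\theta_j|$ by a bounded amount. The latter is unbounded and has only logarithmic singularities, so $Z_j$ has a finite mean $\mu(f)$ and a finite positive variance. By (4) and the central limit theorem,

$$\lim_{k\to\infty}\Pr[C_S\succ_V C_T\mid f]=\lim_{k\to\infty}\Pr\Big[\sum_{j=1}^kZ_j<0\Big]=\begin{cases}1&\text{if }\mu(f)<0,\\ 1/2&\text{if }\mu(f)=0,\\ 0&\text{if }\mu(f)>0.\end{cases}$$

The simulations in [7] suggest that the total probability $\Pr[C_S\succ_V C_T]$ tends to about $0.9$. Theorem 1 orders the two total probabilities for every $k$, but it does not determine this limit.

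## References

[1] Kent Andersen, Quentin Louveaux, Robert Weismantel, and Laurence A. Wolsey, *Inequalities from two rows of a simplex tableau*, IPCO XII, Lecture Notes in Computer Science, vol. 4513, Springer, 2007, pp. 1–15.

[2] Egon Balas, *Intersection cuts—a new type of cutting planes for integer programming*, Operations Research **19** (1971), 19–39.

[3] Amitabh Basu, Pierre Bonami, Gérard Cornuéjols, and François Margot, *On the relative strength of split, triangle and quadrilateral cuts*, Mathematical Programming **126** (2011), 281–314.

[4] Amitabh Basu, Gérard Cornuéjols, and Marco Molinaro, *A probabilistic analysis of the strength of the split and triangle closures*, IPCO XV, Springer, 2011, pp. 27–38.

[5] Sanjeeb Dash, Santanu S. Dey, and Oktay Günlük, *Two dimensional lattice-free cuts and asymmetric disjunctions for mixed-integer polyhedra*, Mathematical Programming **135** (2012), 221–254.

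[6] Alberto Del Pia, Christian Wagner, and Robert Weismantel, *A probabilistic comparison of the strength of split, triangle, and quadrilateral cuts (extended version)*, arXiv:1009.5253, 2010.

[7] Qie He, Shabbir Ahmed, and George L. Nemhauser, *A probabilistic comparison of split and type 1 triangle cuts for two row mixed-integer programs*, preprint, Optimization Online, June 2010. Journal version: SIAM Journal on Optimization **21** (2011), 617–632.

## Appendix

### A Proof of Lemma 2

*Proof.* The required probability is $1/(2\pi)$ times the mean angle that $J$ subtends at $f$. This angle is

$$\frac\pi2+\arctan\frac{f_1}{2-f_2}-\arctan\frac{1-f_2}{1-f_1}.$$

The last arctangent has mean $\pi/4$, because exchanging $f_1$ and $f_2$ replaces it by its complement. The first arctangent has mean

$$\int_1^2\!\!\int_0^1\arctan\frac uv\,du\,dv=\int_1^2\Big(\arctan\frac1v-\frac v2\ln\big(1+v^{-2}\big)\Big)dv=G(2)-G(1),$$

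where

$$G(v)=v\arctan\frac1v+\frac{1-v^2}{4}\ln(1+v^2)+\frac{v^2}{2}\ln v.$$

Since $G(1)=\pi/4$, the mean angle is $G(2)=2\arctan\frac12+2\ln2-\frac34\ln5$. □
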